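# How Far the Constant 6 in the Entropy Bound for Diagonal Operators Can Be Lowered

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy numbers of a diagonal operator on real $\ell_p$ are at most 6 times their volume lower bound. Schölkopf, Shawe-Taylor, Smola and Williamson based a generalization bound on this estimate and suggested that 6 might be lowered to 3. We prove this for all $1\le p\le\infty$ and study how much further one can go. As $p\to\infty$, the best constant is
$$2-\tfrac2p\big(\ln\ln p-\ln\ln\ln p+o(1)\big),$$
with a matching example in dimension $\lceil\log_2p\rceil$. For operators with sufficiently many large entries, the best constant valid for all $p$ is exactly 2. For $p=2$, the case needed for Gram matrices, the best constant lies between $3/2$ and $2.39$.

## 1 Introduction

The generalization bound of [10] converts the eigenvalues of a Gram matrix into covering numbers through a theorem of Gordon, König and Schütt [7]. That theorem determines the entropy numbers of a diagonal operator to within a factor of 6. The factor divides the observed margin in the final bound, and the authors of [10] suggest in their conclusions that 3 may be enough.

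Later work gives sharper results in limiting regimes. These cover Euclidean ellipsoids whose entropy tends to infinity [5], regularly decaying semi-axes [1, 2], and $\ell_p$ balls with $p$ fixed and growing dimension [6]. Such results do not determine a constant valid for every operator and every number of balls, and we know of no earlier proof of the value 3.

We prove that 3 is valid, and we find the best constant for large $p$ with error $o(1/p)$. The lower bound comes from covering the unit ball of $\ell_p^k$ with one ball fewer than there are orthants, where $k$ is about $\log_2p$.

## 2 Background Results

All spaces are real, and $\log$ denotes the logarithm to base 2. We write $\|\cdot\|$ for the $\ell_p$ norm, and $U$ and $U_k$ for the closed unit balls of $\ell_p$ and $\ell_p^k$. The operator $D\colon\ell_p\to\ell_p$ is diagonal and nonzero, with entries $\sigma_1\ge\sigma_2\ge\dots\ge0$. Its restriction to the first $k$ coordinates is $D_k$, and $E=D(U)$.

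**Definition 2.1 (Covering and Entropy Numbers)** *Let $\mathcal N(r,A)$ be the least number of closed balls of radius $r$, with arbitrary centres, that cover $A$. Put*
$$\epsilon_n(D)=\inf\{r:\mathcal N(r,E)\le n\},\qquad g_n(D)=\sup_{j\ge1}\Big(\frac{\sigma_1\cdots\sigma_j}{n}\Big)^{1/j}.$$

**Theorem 2.2 ([7]; [3, Proposition 1.3.2])** *For $1\le p\le\infty$ and all $D$ and $n$,*
$$g_n(D)\le\epsilon_n(D)\le6\,g_n(D).$$

**Definition 2.3 (Best Constant)** *$C_p$ is the supremum of $\epsilon_n(D)/g_n(D)$ over all $n$ and all such $D$ on $\ell_p$.*

In every upper bound we scale $D$ so that $g_n(D)=1$. Then
$$V:=\prod_i\max(1,\sigma_i)\le n,$$
so only finitely many $\sigma_i$ exceed any given number greater than 1. To prove $\epsilon_n(D)\le c\,g_n(D)$, it suffices to show $\mathcal N(c,E)\le\lceil V\rceil$.

**Theorem 2.4 (Rogers [8]; Rogers and Zong [9])** *Let $\theta_k$ be the least density of a covering of $\mathbb R^k$ by translates of $U_k$. Then $\theta_k=O(k\log(k+1))$, uniformly in $p$. Every convex body $A\subset\mathbb R^k$ satisfies*
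$$\mathcal N(r,A)\le\theta_k\,\frac{\operatorname{vol}(A+rU_k)}{\operatorname{vol}(rU_k)}.$$

For $p=2$ the lattice $A_k^*$ gives [4, Chapter 2]
$$\theta_k\le\operatorname{vol}(U_k)\sqrt{k+1}\,\Big(\frac{k(k+2)}{12(k+1)}\Big)^{k/2}.\tag{1}$$

With $G=\Gamma(1+1/p)$, we have $\operatorname{vol}(U_k)=(2G)^k/\Gamma(1+k/p)$. We use Stirling's inequality $\Gamma(1+y)\ge\sqrt{2\pi y}\,(y/e)^y$, and also
$$\frac{x^y}{\Gamma(1+y)}\le\frac{e^x}{\sqrt{2ex}}\qquad(x>0,\ y\ge0).\tag{2}$$
To see (2), put $z=y+\frac12$ and $\psi=\Gamma'/\Gamma$. Integrating the standard inequality $\psi(1+y)\ge\ln z$ from $y=0$ gives $\Gamma(1+y)\ge\sqrt{2e}\,(z/e)^z$. Now use $x^z\le e^x(z/e)^z$.

## 3 Covering Numbers from a Double Grid

This section gives two estimates for $1\le p\le2$, where $0.886<G\le1$. The first is effective when few entries of $D$ are large, and the second when many are. Both use the body-centred cubic lattice and the averaging argument of [9].

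**Lemma 3.1** *Let $A\subset\mathbb R^k$ be compact, $r>0$, $b=r(2/k)^{1/p}$ and $P=rU_k\cap[-b,b]^k$. Then*
$$\mathcal N(r,A)\le2\operatorname{vol}(A+P)/(2b)^k.$$

**Proof:** Consider the grid $2b\mathbb Z^k$ and its translate by $(b,\dots,b)$. A coordinate at distance $d$ from $2b\mathbb Z$ is at distance $b-d$ from $2b\mathbb Z+b$, and $d^p+(b-d)^p\le b^p$. So for each $x$, the nearest point $z$ of one of the two grids satisfies $\|x-z\|^p\le kb^p/2=r^p$. Thus $x-z\in P$.

The same holds for every translate of the double grid, and only its points in $A+P$ are needed to cover $A$. Their average number over translates is the stated bound. ∎

**Lemma 3.2** *Let $a=3/(1+G)$ and $\xi=\sqrt e/a$, and let $K$ be the number of $\sigma_i>a$. If $K\le2$, then $\mathcal N(3,E)\le V$. If $K\ge3$, then*
$$\mathcal N(3,E)\le A_KV,\qquad A_K:=\frac{2\,\xi^K}{\sqrt{eK}}.$$

**Proof:** Put $r=aG$, so that $a+r=3$ and $a,r>1$. Let $T$ be diagonal with entries $\tau_i=\sigma_i-a$ for $i\le K$, and zero afterwards. Since $\|D-T\|\le a$, we have $\mathcal N(3,E)\le\mathcal N(r,TU_K)$. This is 1 for $K=0$, and $\lceil\tau_1/r\rceil\le\sigma_1$ for $K=1$.

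For $K\ge2$, sort the points of $TU_K+[-b,b]^K$ by the set $I$ of coordinates exceeding $b$ in modulus. This gives
$$\operatorname{vol}(TU_K+[-b,b]^K)=\sum_{I\subseteq\{1,\dots,K\}}(2b)^{K-|I|}\operatorname{vol}(U_{|I|})\prod_{i\in I}\tau_i.$$
In Lemma 3.1 we have $G/b=(K/2)^{1/p}/a$. Hence
$$\mathcal N(r,TU_K)\le\mu\prod_{i\le K}\Big(1+\frac{\tau_i}a\Big)\le\mu a^{-K}V,\qquad\mu=\max_{0\le j\le K}\frac{2(K/2)^{j/p}}{\Gamma(1+j/p)}.$$
For $K=2$ we get $\mu=2/G\le a^2$, because $2(1+G)^2\le9G$. For $K\ge3$, apply (2) with $x=K/2$. ∎

The second estimate slices $E$ according to the norm of a block of coordinates, a device also used in [2, 5].

**Lemma 3.3** *Let $k\ge1$, $0<\delta<1$ and $\sigma_{k+1}\le3(1-\delta)$. Put $\rho=\frac23(ep/2)^{1/p}G$. Then*
$$\mathcal N(3,E)\le\frac{eB_k}{\delta}\prod_{i\le k}\max(3,\sigma_i),\qquad B_k:=\sqrt{\frac{2p}{\pi k}}\;\rho^k.$$

**Proof:** Enlarging $E$, we may assume $\sigma_k\ge3$. Put $\alpha=1-\delta$, $m=k/p$ and $q=1+2/m$. For $u\in U$ let $S=\sum_{i\le k}|u_i|^p$ and $R=\delta+\alpha S$. The coordinates after the $k$th contribute at most $3^p\alpha(1-S)=3^p(1-R)$ to $\|Du\|^p$. It therefore suffices to approximate the first $k$ coordinates within $3R^{1/p}$.

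For $l\ge0$, consider the points with $q^{-l-1}<R\le q^{-l}$, if there are any. They have $S\le S_l:=(q^{-l}-\delta)/\alpha$. For these points we cover $S_l^{1/p}D_kU_k$ by balls of radius $r_l=3q^{-(l+1)/p}$.

Put $X_l=S_lq^{l+1}$. Since $r_lU_k\subseteq(r_l/3)D_kU_k$, Lemma 3.1 bounds the number of balls by $\sigma_1\cdots\sigma_k$ times
$$\frac{2G^k(k/2)^m}{\Gamma(1+m)}\Big(\frac{1+X_l^{1/p}}3\Big)^k\le B_k\Big(\frac{1+X_l}2\Big)^m\le B_k\,e^{m(X_l-1)/2}.$$
The first inequality uses Stirling's inequality and the convexity of $t\mapsto t^p$. Moreover,
$$X_l=q\Big(1-\frac\delta\alpha(q^l-1)\Big)\le1+\frac2m-\frac{2l\delta}{m\alpha}.$$
So the exponential is at most $e^{1-l\delta/\alpha}\le e\alpha^l$. Summing over $l$ gives the factor $e/\delta$. ∎

## 4 Main Result

**Theorem 4.1**

1. *$C_\infty=2$, and $(2/C_p)^p=(1+o(1))\ln p/\ln\ln p$ as $p\to\infty$. Equivalently,*
$$C_p=2-\frac2p\big(\ln\ln p-\ln\ln\ln p+o(1)\big).$$
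2. *$C_p\le3$ for all $1\le p\le\infty$, and $C_2\le2\sqrt{\pi e/6}<2.39$.*
3. *There is an absolute constant $k_0$ with the following property. For all $1\le p\le\infty$, if at least $k_0$ entries of $D$ exceed $\frac32g_n(D)$, then $\epsilon_n(D)\le2g_n(D)$. No constant below 2 has this property, whatever the choice of $k_0$.*

The case $p=\infty$ is elementary. A product of one-dimensional covers gives $\mathcal N(2,E)\le\prod_{\sigma_i>2}\lceil\sigma_i/2\rceil\le V$. For the converse, take
$$\sigma_1=\dots=\sigma_k=1,\qquad\sigma_{k+1}=0,\qquad n=2^k-1,\qquad g_n(D)=n^{-1/k}.\tag{3}$$
As in Hadwiger's covering problem, some ball must contain two vertices of the cube, so $\epsilon_n(D)=1$. Letting $k\to\infty$ proves $C_\infty=2$ and the last sentence of part 3.

The rest of part 1 follows from Propositions 4.3 and 4.4. Part 2 follows from Propositions 4.5 and 4.6, and part 3 from Proposition 4.7.

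For finite $p$, two orthants can share a ball, so the lower bound needs a different argument. It uses the following folklore inequality.

**Lemma 4.2** *For all $x>0$, $2^{-x}+2^{-1/x}\le1$.*

**Proof:** By symmetry assume $x\le1$. The left side tends to 1 at both ends of $(0,1)$. At $x=e^{-v}$ its derivative has the sign of $v-\ln2\cdot\sinh v$. This concave function of $v\ge0$ is first positive and then negative. So the left side first decreases and then increases on $(0,1)$. ∎

**Proposition 4.3 (Lower Bound)** *Let $k=\lceil\log p\rceil$, and take $D$ and $n$ as in (3). As $p\to\infty$,*
$$\epsilon_n(D)^p\ge(1-o(1))\frac{\log k}{k},\qquad\text{and hence}\qquad\Big(\frac{C_p}2\Big)^p\ge(1-o(1))\frac{\ln\ln p}{\ln p}.$$

**Proof:** The second assertion follows from the first, since $(2g_n(D))^p=(1-2^{-k})^{-p/k}\to1$. For the first, we take any $2^k-1$ centres and construct a point of $U_k$ far from all of them. Put $\ell=\log k$ and $h=\ell-3\log\ell$.

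*Choice of an orthant.* For a centre $c$ and $i\le k$, let $y_i$ be $pc_i$ truncated to the interval $[-2\ln k,2\ln k]$. Say that $c$ *serves* $s\in\{-1,1\}^k$ if
$$F(s):=\sum_{i\le k}e^{-s_iy_i}\le h.$$
By Lemma 4.2,
$$\sum_s2^{-F(s)}=\prod_{i\le k}\big(2^{-e^{-y_i}}+2^{-e^{y_i}}\big)\le1.$$
So each centre serves at most $2^h$ sign vectors.

Call $c$ *weak* if $e^{|y_i|}\le h$ for some $i$, and *strong* otherwise. A strong centre can serve only the sign vector of $y$. There are fewer than $2^k$ centres, so the sign vectors served by no strong centre outnumber the weak centres. By averaging, one such vector $s$ is served by at most $2^h$ centres, all of them weak.

*Choice of a point.* For each centre serving $s$, choose a coordinate with $e^{|y_i|}\le h$. Let $J$ be the set of chosen coordinates, so $|J|\le2^h$. Put
$$t_i=\frac{1-1/\ell}{k}+\frac{\mathbf 1_{i\in J}}{\ell\,2^h},\qquad x_i=s_it_i^{1/p}.$$
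Then $\sum_it_i\le1$, so $x\in U_k$. Every centre satisfies
$$\sum_{i\le k}t_ie^{-s_iy_i}\ge(1-1/\ell)\,\frac hk.\tag{4}$$
For a centre not serving $s$, this follows from $F(s)>h$. For a centre serving $s$, its chosen coordinate alone contributes at least $1/(\ell h2^h)=\ell^2/(hk)\ge h/k$.

*Comparison with the distance.* We claim that, uniformly in $c$ and $i$,
$$|x_i-c_i|^p\ge t_i\big((1-o(1))e^{-s_iy_i}-k^{-2}\big).\tag{5}$$
If $ps_ic_i>2\ln k$, the right side is not positive. Otherwise $s_ic_i\le s_iy_i/p$, so $|x_i-c_i|\ge t_i^{1/p}-s_iy_i/p>0$. We have $1/(2k)\le t_i\le1$ and $|y_i|\le2\ln k$. The $p$th power of this lower bound is therefore
$$t_i\exp\big(-s_iy_i+O((\ln k)^2/p)\big),$$
which proves (5). Summing (5) and using (4) gives $\|x-c\|^p\ge(1-o(1))\ell/k$ for every centre $c$. ∎

The matching cover records the signs of the coordinates, but omits them on a group of coordinates that carries little mass.

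**Proposition 4.4 (Matching Upper Bound)** *As $p\to\infty$, $(C_p/2)^p\le(1+o(1))\ln\ln p/\ln p$.*

**Proof:** Fix $0<\eta<1$ and put
$$d=\lceil\log\log p\rceil,\quad r=\Big\lfloor\frac{(1-\eta)\log p}{d}\Big\rfloor,\quad k=rd,\quad\Lambda=e^{-2\eta}r,\quad L=2\Lambda^{-1/p}.$$
Throughout, $p$ is large in terms of $\eta$ alone. We show that
$$C_p^p\le L^p+1.938^p=(1+o(1))\,2^p/\Lambda.$$
Letting $\eta\to0$ then proves the proposition.

Let $K$ be the number of $\sigma_i>L$. Call $i\le K$ *long* if $\sigma_i>2.5$, and *short* otherwise. A *block* is a set of $k$ short indices on which the geometric mean of $\sigma_i$ is at most $2e^{\eta/p}$. Choose a maximal family of disjoint blocks, and let $R$ be the set of remaining short indices.

*Each block has a group that can be omitted.* Put $\omega_i=(L/\sigma_i)^p<1$. On a block $B$, the geometric mean of $\omega_i$ is at least $e^\eta/r$. Sort $B$ by decreasing $\omega_i$ and cut it into $r$ consecutive groups of size $d$. Let $w_j$ be the least $\omega_i$ in group $j$.

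The values in group 1 are below 1, and those in group $j+1$ are at most $w_j$. Hence $\prod_{j<r}w_j\ge(e^\eta/r)^r$, and
$$\sum_jw_j\ge(r-1)(e^\eta/r)^{r/(r-1)}\ge1,$$
since the middle expression tends to $e^\eta$. So for any $u$, some group $j$ carries at most a fraction $w_j$ of $\sum_{i\in B}|u_i|^p$. That group $H$ satisfies
$$\sum_{i\in H}|\sigma_iu_i|^p\le L^p\sum_{i\in B}|u_i|^p.\tag{6}$$

*The centres.* Let $Q\subset\mathbb R^K$ be the product of the following sets.

- For each long index, take $\lceil\sigma_i/1.9\rceil$ points that cover $[-\sigma_i,\sigma_i]$ within $1.9$.
- For each $i\in R$, take $\pm\sigma_i/2$.
- For each block, take the $r2^{k-d}$ vectors that vanish on one group and equal $\pm\sigma_i/2$ elsewhere.

By (6), every $u\in[-1,1]^K$ has some $c\in Q$ with
$$\|D_Ku-c\|^p\le L^p\|u\|^p+1.9^pK.\tag{7}$$

*Their number.* A long index contributes a factor at most $0.8\,\sigma_i$ to $|Q|$. A block contributes at most $\frac12\prod_B\sigma_i$, because $r2^{-d}\to0$ and $(L/2)^k\to1$.

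If $|R|\ge k$, then no $k$-subset of $R$ is a block. Averaging over these subsets gives $2^{|R|}\le e^{-\eta|R|/p}\prod_R\sigma_i$. If $|R|<k$, then $2^k\le p^{1-\eta}$ gives
$$\prod_R\sigma_i\ge2^{|R|}\Big(1-\frac{k\ln\Lambda}p\Big)>2^{|R|}-0.1\ge0.9\cdot2^{|R|}.$$
In this case one long index or one block makes up for the factor $0.9$. If there is neither, then $|Q|=2^{|R|}<V+1$. Multiplying the factors, we obtain in all cases
$$|Q|\le\lceil V\rceil\qquad\text{and}\qquad|Q|\le2e^{-\eta K/p}V.\tag{8}$$

*Conclusion.* We approximate the coordinates after the $K$th by zero, which costs at most $L^p|u_i|^p$ each. Put $\beta=1.02^{-p}$. If $\beta K\le1$, then (7) and the first bound in (8) finish the proof.

If $\beta K>1$, put $\tau=(\beta K)^{-1/p}$. Write $u\in U_K$ as $2\tau z+\tau u'$, where $2\tau z$ is a nearest point of $2\tau\mathbb Z^K$. Then $|u_i'|\le1$, $\tau|u_i'|\le|u_i|$ and $|z_i|\le|u_i|/\tau$. Applying (7) to $u'$ gives $c\in Q$ with
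$$\|D_Ku-2\tau D_Kz-\tau c\|^p\le L^p\|u\|^p+1.938^p.$$
Also $\|z\|_1\le\|z\|^p\le\beta K$. The number of possible $z$ is therefore at most
$$\beta^{-\beta K}\sum_{z\in\mathbb Z^K}\beta^{\|z\|_1}=\Big(\beta^{-\beta}\,\frac{1+\beta}{1-\beta}\Big)^K\le e^{\eta K/(2p)}.$$
By (8) there are at most $2e^{-\eta K/(2p)}V$ centres in all. This is at most $V$, because $K>1.02^p$. ∎

We turn to the constant 3.

**Proposition 4.5** *For $2\le p\le\infty$ we have $C_p\le3$. Moreover $C_2\le2\sqrt{\pi e/6}$.*

**Proof:** Let $t>0$ and $c=1+t$, and let $k$ be the number of $i$ with $\sigma_i^2>c$. If $k=0$, one ball of radius $c$ covers $E$. Otherwise define diagonal maps $W$ and $T$ on $\mathbb R^k$ with entries
$$w_i=\sqrt{t(\sigma_i^2-c)/c},\qquad\tau_i=(\sigma_i^2-c)/\sigma_i.$$
We claim that
$$WU_k+U_k\subseteq D_kU_k,\qquad\mathcal N(c,E)\le\mathcal N(t,WU_k).\tag{9}$$

By the Cauchy–Schwarz inequality, $(w_iu_i+y_i)^2\le\sigma_i^2(tu_i^2+y_i^2)/c$. The triangle inequality in $\ell_{p/2}$ gives the inclusion.

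For the second claim, let $u\in U$. Let $Wv$ be a centre within distance $t$ of $W(u_1,\dots,u_k)$, so that $w_i(u_i-v_i)=ty_i$ with $y\in U_k$. For $i\le k$, Cauchy–Schwarz gives
$$(\sigma_iu_i-\tau_iv_i)^2=\Big(\frac c{\sigma_i}u_i+\frac{t\tau_i}{w_i}y_i\Big)^2\le\Big(\frac c{\sigma_i^2}+\frac{\sigma_i^2-c}{\sigma_i^2}\Big)\,c\,(u_i^2+ty_i^2)=c\,(u_i^2+ty_i^2).$$
For $i>k$ we have $\sigma_i^2u_i^2\le cu_i^2$. The triangle inequality in $\ell_{p/2}$ gives $\|Du-Tv\|^2\le c(1+t)=c^2$, which proves (9).

Take $t=2$, and choose a maximal subset of $WU_k$ with mutual distances greater than 2. It is a 2-cover, and the unit balls around its points are disjoint subsets of $D_kU_k$. Hence $\mathcal N(3,E)\le\sigma_1\cdots\sigma_k\le V$.

For $p=2$, put $\beta=\sqrt{\pi e/6}$. By (1) and Stirling's inequality,
$$\frac{\theta_k^2}{\beta^{2k}}\le\frac{k+1}{\pi k}\Big(\frac{k+2}{k+1}\Big)^k.$$
This is $3/\pi$ for $k=1$ and at most $9e/(8\pi)<1$ for $k\ge2$. Apply (9) to $D/\beta$ with $t=1$. Theorem 2.4 gives $\mathcal N(2\beta,E)\le\theta_k\beta^{-k}\sigma_1\cdots\sigma_k\le V$. ∎

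**Proposition 4.6** *For $1\le p\le2$ we have $C_p\le3$.*

**Proof:** We use the notation of Section 3, with $K$ as in Lemma 3.2.

*Numerical bounds.* The quantities $G$ and $\xi$ decrease with $p$. As a function of $x=1/p$, $\ln\rho$ has derivative $\psi(1+x)-\ln(2x)$. This derivative is decreasing, since $\psi'(1+x)<1/x$. It is below $0.037$ at $x=0.5$ and negative at $x=0.6$. So $\rho$ increases with $p$ on $[1,5/3]$, and $\rho\le e^{0.0037}\sqrt{\pi e}/3<0.978$ on $[1,2]$.

Using $\Gamma(1.91)<0.9653$ and $\Gamma(1.75)<0.9191$, we obtain the following table, which also defines $K_*$.

| range of $p$ | $\xi\le$ | $\rho\le$ | $K_*$ | $A_{K_*}\le$ | $B_{K_*+1}\le$ |
|---|---|---|---|---|---|
| $[1,\,1.1]$ | 1.0992 | 0.928 | 10 | 0.990 | 0.112 |
| $(1.1,\,4/3]$ | 1.0801 | 0.958 | 15 | 0.996 | 0.117 |
| $(4/3,\,2]$ | 1.0547 | 0.978 | 27 | 0.985 | 0.115 |

In each row $A_3<0.94$, and $A_K$ is log-convex in $K$. So Lemma 3.2 settles the case $K\le K_*$.

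Suppose $K>K_*$. Then, for all $k\ge1$,
$$B_k\le0.12\cdot1.25^{(K-k)_+}.\tag{10}$$
For $k\ge K$ this follows from the table, since $B_k$ decreases. For $k=1$ we have $B_1<1.11<0.12\cdot1.25^{10}$. The remaining values follow because $B_k$ is log-convex.

*Choice of $k$ in Lemma 3.3.* Replacing each $\sigma_i$ by $\max(1,\sigma_i)$ enlarges $E$ and changes neither $V$ nor $K$. We may also assume $\sigma_1>3$, since otherwise one ball suffices. Let $j$ be the number of $\sigma_i\ge3$, and put $\delta_i=1-\sigma_i/3$ for $i>j$. For $k\ge j$ define
$$d_k=\frac{0.12\,e\cdot1.25^{(K-k)_+}}V\prod_{i\le k}\max(3,\sigma_i).$$
By Lemma 3.3 and (10), $\mathcal N(3,E)\le Vd_k/\delta_{k+1}$. So we are done unless $\delta_{k+1}<d_k$ for all $k\ge j$. Assume that this holds.

Since $\sigma_i>a\ge3/2$ for $i\le K$, we have $\prod_{i>k}\sigma_i\ge1.25^{(K-k)_+}$. Therefore
$$d_k\prod_{j<i\le k}(1-\delta_i)\le0.12\,e<0.327.\tag{11}$$
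In particular $d_j<0.327$. Each ratio $d_{k+1}/d_k$ is $2.4$ or $3$, so some $k>j$ has $d:=d_k\in[0.48,1.44]$. For this $k$,
$$\delta_k<\frac d{2.4},\qquad\sum_{j<i<k}\delta_i\le d\sum_{l\ge2}2.4^{-l}=\frac d{3.36}.$$
The left side of (11) is thus at least $d(1-d/2.4)(1-d/3.36)$. This function is log-concave on $[0.48,1.44]$ and exceeds $0.329$ at both endpoints. That contradicts (11). ∎

By Proposition 4.4 and the case $p=\infty$, there is a $p_0$ such that $C_p\le2$ for $p\ge p_0$. The next result therefore completes part 3.

**Proposition 4.7** *For each finite $p_0\ge1$ there is a $k_0$ such that $\mathcal N(2,E)\le V$ whenever $1\le p\le p_0$ and the number $K$ of $\sigma_i>3/2$ is at least $k_0$.*

**Proof:** Assume $K\ge6$. Let $D'=(1+2/K)D$, with entries $\sigma_i'$. Then $\sigma_i'\le2$ for $i>K$, and $\prod_{i\le K}\sigma_i'\le e^2V$. It suffices to cover $D'(U)$ with radius $2(1+2/K)^{1/p}$.

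Put $h=2\cdot1.05^{1/p_0}\le2.1$, $\kappa=\frac12+\frac1h\in(\frac34,1)$ and $\theta=\max_{k\le K}\theta_k$. Let
$$I=\{i:2<\sigma_i'\le h\},\qquad J=\{i:\sigma_i'>h\}.$$
Split $I$ into two halves whose sizes differ by at most one.

Given $u\in U$, call the sum of $|u_i|^p$ over a set of indices its mass. Round the masses of $J$ and of the heavier half of $I$ up to positive multiples $s_1^p$ and $s_2^p$ of $1/K$. We approximate $D'u$ as follows.

- On $J$, use a cover of radius $2s_1$. Theorem 2.4 provides one with at most $\theta\prod_J(\kappa\sigma_i')$ centres.
- On the heavier half of $I$, use a cover of radius $1.9s_2$ of the ball of radius $2.1s_2$. Theorem 2.4 provides one with at most $\theta(4/1.9)^{(|I|+1)/2}\le\theta\,1.5^{|I|+1}$ centres.
- On all other coordinates, use zero.

Let $t\le t'$ be the masses of the two halves. The $p$th power of the error on $I$ is at most
$$2^p(1.05\,t+0.95\,t'+1/K)\le2^p(t+t'+1/K).$$
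So the $p$th power of the total error is at most $2^p(1+2/K)$.

There are at most $2K^2$ choices of the half and of $s_1,s_2$. Also $\kappa\sigma_i'\ge1.5$ on $I$, and $\kappa\sigma_i'\ge1$ for all $i\le K$. The number of centres is therefore at most $3e^2K^2\theta^2\kappa^KV$. Since $\theta=O(K\log K)$, this is at most $V$ for large $K$. ∎

## 5 Application to Gram Matrices

The bound of [10] applies Theorem 2.2 with $p=2$ to the operator $\Sigma$ with entries $\sqrt{\lambda_i}$, where $\lambda_1\ge\dots\ge\lambda_m$ are the eigenvalues of the Gram matrix. Theorem 4.1 gives, for every sample and every $n$,
$$\epsilon_n(\Sigma)\le2.39\max_{j\le m}\,n^{-1/j}(\lambda_1\cdots\lambda_j)^{1/(2j)}.\tag{12}$$
In their argument, replacing 6 by $2.39$ has the same effect as multiplying the observed margin by about $2.5$.

The constant in (12) cannot go below $3/2$. Take two orthonormal sample points and $n=3$, so that the maximum equals $1/\sqrt3$. If three discs cover the unit disc, one of them contains an arc of the unit circle of length $2\pi/3$. Its radius is then at least $\sqrt3/2$.

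## 6 Conclusions

The value 3 suggested in [10] holds on every real $\ell_p$ with $1\le p\le\infty$. A constant valid for all $p$ cannot be below 2. The value 2 is valid when $p$ is large or when sufficiently many entries exceed $\frac32g_n(D)$, and we have found the rate at which $C_p$ approaches it.

We have not proved that $C_p\le2$ for every $p$. By Theorem 4.1, a counterexample would need both $p$ and the number of such entries to lie below absolute constants. The exact value of $C_2$ also remains open.
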